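# The Exponent in Sauer's Lemma over Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler and Long conjectured that their multivalued form of Sauer's lemma extends to cliques in the $m$th power of any graph on $N+1$ vertices. This would bound a clique of dimension $d$ by a polynomial of degree $2d$ in $N$. We show that, for the worst graph, the largest such clique has $N^{\Theta(\sqrt{dm})}$ elements whenever $1\le d\le m$ and $N\ge(2m/d)^{4m/d}$. For the analogues of their graph and GC-dimensions, we show that the exponent is $\Theta(d\log(2m/d))$ when $m\ge 2d$ are fixed and $N\to\infty$. We apply the first result to packing numbers of functions with values in a metric space.

## 1. Introduction

Write $[m]=\{1,\dots,m\}$, and take logarithms to base 2. Let $G$ be a simple graph on $V=\{0,\dots,N\}$, where $N\ge1$, and write $u\sim v$ when $u$ and $v$ are adjacent. For $F\subseteq V^m$ and $I\subseteq[m]$, let $F|_I$ be the set of restrictions to $I$ of members of $F$.

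We call $F$ a *clique* if for all distinct $f,g\in F$ there is an $i$ with $f_i\sim g_i$. A *box* on $I$ is a product $\prod_{i\in I}\{u_i,v_i\}$ in which $u_i\sim v_i$ for every $i\in I$. We say that $F$ *contains* this box if it is a subset of $F|_I$. The *GN-dimension* of $F$ is the largest size of a set on which $F$ contains a box. Put

$$\Phi(d,m,N)=\sum_{i=0}^d\binom mi\binom{N+1}2^i .$$

When $G$ is complete, every family is a clique and the GN-dimension is the Natarajan dimension. In that case Haussler and Long proved the following extension of Sauer's lemma [Sau72].

**Theorem 1.1 ([HL91]):** *If $G$ is complete and $F\subseteq V^m$ has GN-dimension at most $d$, then $|F|\le\Phi(d,m,N)$.*

They introduced the GN-dimension at the end of the same report, and conjectured that this bound holds for cliques over every graph. In this paper we determine how the bound must depend on $N$ when $N$ is large.

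Let $GN_{\max}(d,m,N)$ be the largest size of a clique in $V^m$ of GN-dimension at most $d$, maximized over all graphs on $V$. Extending an argument from [ABCH97], Cesa-Bianchi and Haussler [CH98] proved a bound of the form

$$\log GN_{\max}(d,m,N)=O\big(d\log^2(2mN)\big).$$

For fixed $m$ and large $N$, this is weaker than the trivial bound $GN_{\max}\le(N+1)^m$.

The conjectured dependence on $m$ can already be refuted using a result of Shigeta and Amano [SA15]. They cover the edges of a complete graph on $m^{2-o(1)}$ vertices by $m$ oriented complete bipartite graphs, with no edge covered twice in the same direction. Record for each vertex its side, 0 or 1, in each bipartite graph, writing 2 if it is absent. With $\{0,1\}$ as the only edge of $G$, this gives $GN_{\max}(1,m,2)\ge m^{2-o(1)}$. That example leaves room for a bound of the form $(mN)^{O(d)}$.

The superpolynomial lower bounds in [AHHM21] [AMM+26] concern disambiguations and covers rather than cliques. Further results for complete graphs appear in [FM01] [HMMS26]. We know of no published example in which $m$ is fixed and the exponent of $N$ exceeds $2d$.

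Our main theorem determines this exponent up to a constant factor.

**Theorem 1.2:** *If $1\le d\le m$ and $N\ge(2m/d)^{4m/d}$, then*

$$N^{\sqrt{dm}/34}\ \le\ GN_{\max}(d,m,N)\ \le\ N^{5\sqrt{dm}} .$$

The lower bound is the principal contribution. It shows that no change in the dependence on $m$ can repair the conjecture.

**Corollary 1.3:** *There is no constant $a$ and function $C$ such that $GN_{\max}(1,m,N)\le C(m)N^a$ for all $m$ and $N$.*

Proof: Fix $m>(34a)^2$ and let $N\to\infty$ in Theorem 1.2. □

The graph dimension and the GC-dimension treated in [HL91] can also be taken relative to $G$. Say that $F$ *GG-shatters* $I$ if there is a $y\in V^I$ such that, for every $B\subseteq I$, some $f\in F$ satisfies

$$f_i\sim y_i\quad(i\in B),\qquad f_i=y_i\quad(i\in I\setminus B).$$

Say that $F$ *GGC-shatters* $I$ if we may also require $f_i<y_i$ for $i\in B$. Define the two dimensions, and the maxima $GG_{\max}$ and $GGC_{\max}$, as above. A box gives a GGC-shattered set, with $y_i=\max(u_i,v_i)$. Hence

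$$GG_{\max}\le GGC_{\max}\le GN_{\max}.$$

For complete graphs, Haussler and Long showed that the sharp bound for both of these dimensions is $\sum_{i\le d}\binom miN^i$. Its exponent is half that of Theorem 1.1. For general graphs the difference is much greater.

**Theorem 1.4:** *Let $d\ge1$, $m\ge2d$, $L=\log\lfloor m/d\rfloor$ and $N\ge2^{4L^3}$. Then*

$$GG_{\max}(d,m,N)\ \ge\ N^{\,d\max\{1,\;L-2\log L-6\}},$$

$$GGC_{\max}(d,m,N)\ \le\ (d+1)^{\binom m{d+1}}\,(N+1)^{2d\log(2m/d)}.$$

*When $d=1$, the exponent of $N+1$ may be replaced by $\log(m+1)$.*

Thus, for dimension one and $N\to\infty$, the exponent is $\log m-O(\log\log m)$ for the GG- and GGC-dimensions, and $\Theta(\sqrt m)$ for the GN-dimension.

## 2. Proofs of the results

We give the constructions first, and then the upper bounds.

Both constructions index the clique by matrices $X$ over a finite field $\mathbb K$. A label records linear combinations of the rows of $X$ and of its columns, so labels at different coordinates satisfy a consistency equation. This device is familiar from Blom's key distribution scheme [Blo84]. For $t\in\mathbb K$ and a matrix $M$ with $n$ columns, define

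$$a(t)=(1,t,\dots,t^{n-1})^T,\qquad Z(M)=\{t\in\mathbb K: Ma(t)=0\}.$$

Any $n$ of the vectors $a(t)$ are linearly independent. In particular, $|Z(M)|<n$ whenever $M\ne0$.

In the first construction each label has a *key* $t$, which depends on $X$ and selects the column combination $Xa(t)$. Each label also holds a short hash value of every key. A box on two coordinates will force two different keys to be roots of the same matrix and to have the same hash value. We define adjacency so as to exclude this. The keys come from a Reed–Solomon code, and the hash functions are chosen by the usual probabilistic argument for perfect hashing [FK84].

**Lemma 2.1:** *Let $n\ge2$ and $m=5n^2$, and let $s\ge32n^4$ be a power of 2. There is a graph on a set $V$ of at most $s^{9n^2}$ vertices, and a clique $F\subseteq V^m$ of GN-dimension at most 1, with $|F|=s^{n^3}$.*

Proof: Let $\mathbb K$ be the field with $q=s^n$ elements.

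**Claim 2.2:** *There are matrices $B_1,\dots,B_m\in\mathbb K^{2\times n}$ and maps $\pi_1,\dots,\pi_m:\mathbb K\to[s]$ such that, for every nonzero $\Delta\in\mathbb K^{n\times n}$,*

*(a) $Z(B_i\Delta)\ne Z(\Delta)$ for fewer than $2n^2$ indices $i$, and*

*(b) $\pi_i$ fails to be injective on $Z(\Delta)$ for fewer than $2n^2$ indices $i$.*

Proof (of Claim 2.2): Choose all the $B_i$ and $\pi_i$ independently and uniformly at random.

Fix $\Delta\ne0$. We always have $Z(\Delta)\subseteq Z(B_i\Delta)$. If $t\notin Z(\Delta)$, then $B_i\Delta a(t)$ is uniform in $\mathbb K^2$. Summing over $t$, the probability that $Z(B_i\Delta)\ne Z(\Delta)$ is at most $1/q$. These events are independent for different $i$. A union bound over $\Delta$ and over sets of $2n^2$ indices shows that (a) fails with probability at most

$$q^{n^2}\,2^m\,q^{-2n^2}=(32/q)^{n^2}<\tfrac12 .$$

There are fewer than $q^n=s^{n^2}$ subsets of $\mathbb K$ of size less than $n$. On a given one, $\pi_i$ fails to be injective with probability at most $n^2/(2s)$. Hence (b) fails with probability at most

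$$s^{n^2}\,2^m\left(\frac{n^2}{2s}\right)^{2n^2}=\left(\frac{8n^4}s\right)^{n^2}<\tfrac12 .$$

Some choice therefore satisfies both conditions. □

Fix such a choice, and fix distinct $\theta_1,\dots,\theta_m\in\mathbb K$, which exist since $q\ge m$. For $X\in\mathbb K^{n\times n}$, let $P_X$ be the polynomial of degree less than $n^2$ whose coefficients are the entries of $X$ in some fixed order. Define the keys by $\kappa_i(X)=P_X(\theta_i)$. Then

*(c) if $X\ne X'$, then $\kappa_i(X)=\kappa_i(X')$ for fewer than $n^2$ indices $i$.*

Let

$$V=[m]\times\mathbb K\times\mathbb K^{2\times n}\times\mathbb K^n\times[s]^m .$$

Since $s^m=q^{5n}$, we have $|V|=mq^{8n+1}\le q^{9n}=s^{9n^2}$. Make $(i,t,R,w,c)$ adjacent to $(i',t',R',w',c')$ exactly when

$$i=i',\qquad t\ne t',\qquad\text{and}\qquad \pi_i\text{ is injective on }Z(R-R'). \tag{2.1}$$

This relation is symmetric and has no loops. Define

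$$\lambda_i(X)=\Big(i,\ \ \kappa_i(X),\ \ B_iX,\ \ Xa(\kappa_i(X)),\ \ \big(\pi_i(\kappa_j(X))\big)_{j\in[m]}\Big),$$

and let $F=\{(\lambda_1(X),\dots,\lambda_m(X)):X\in\mathbb K^{n\times n}\}$.

First we show that $F$ is a clique. Let $X\ne X'$ and $\Delta=X-X'$. Together, (a), (b) and (c) exclude fewer than $5n^2=m$ indices. At any remaining index $i$ the keys differ, and $\pi_i$ is injective on

$$Z(B_iX-B_iX')=Z(\Delta).$$

So $\lambda_i(X)\sim\lambda_i(X')$. This also shows that $|F|=q^{n^2}=s^{n^3}$.

Next, suppose that $F$ contains a box $\{u,v\}\times\{u',v'\}$ on two coordinates $i$ and $j$. Let $R$ and $R'$ be the third components of $u$ and $v$, and let $c$ be the last component of $u$. Take either one of $u',v'$, and let $t$ and $w$ be its second and fourth components.

Some matrix $X$ has this label at $j$ and the label $u$ at $i$. For this matrix, $t=\kappa_j(X)$ and $w=Xa(t)$. Therefore

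$$Ra(t)=B_iXa(t)=B_iw,\qquad \pi_i(t)=c_j .$$

Another matrix has the same label at $j$ and the label $v$ at $i$, so $R'a(t)=B_iw$ as well. Thus $t\in Z(R-R')$.

We have shown that the keys of $u'$ and $v'$ both lie in $Z(R-R')$, and that $\pi_i$ maps both to $c_j$. They are distinct because $u'\sim v'$. By (2.1), this contradicts $u\sim v$. So $F$ contains no box on two coordinates, and hence none on a larger set. □

For the GG-dimension we fix the column combinations in advance and use a tournament to define adjacency. The tournament is chosen at random, as in Erdős's argument for tournaments without small dominating sets [Erd63].

**Lemma 2.3:** *Let $m\ge2$, $L=\log m$ and $N\ge2^{4L^3}$. Then*

$$GG_{\max}(1,m,N)\ge N^{L-2\log L-6}.$$

Proof: Let $n=\lfloor L-2\log L\rfloor-3$. If $n<1$ the statement is trivial, so assume $n\ge1$. Then $n\le L-3\le m/2$ and $m\ge8L^22^n$.

For a tournament on $[m]$ and $S\subseteq[m]$, let $U(S)$ be the set of vertices outside $S$ that no member of $S$ beats. We first find a tournament with

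$$|U(S)|\ge4n^2(n-|S|)\qquad\text{whenever }|S|<n. \tag{2.2}$$

In a uniformly random tournament, $|U(S)|$ is binomial with mean

$$\mu\ge m2^{-|S|-1}\ge4L^22^{n-|S|}\ge8L^2(n-|S|).$$

By the Chernoff bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-L^2}$. There are fewer than $m^n\le2^{L^2}$ sets $S$ to consider, so a tournament satisfying (2.2) exists.

Put $r=n^2+n\le L^2$, and let $q$ be the largest power of 2 with $mq^r\le N$. Then

$$q^r>N2^{-L-r}\ge N2^{-2L^2}\ge N^{1-1/(2L)}. \tag{2.3}$$

In particular $q^r\ge2^{2L^3}$, so $q\ge m^2$. Let $\mathbb K$ have $q$ elements, and put $a_j=a(\theta_j)$ for distinct $\theta_1,\dots,\theta_m\in\mathbb K$.

The vertex set is $[m]\times\mathbb K^{1\times n}\times\mathbb K^{n^2}$, padded with isolated vertices to size $N+1$. Make $(i,z,w)$ adjacent to $(i,z',w')$ when $(z-z')a_j\ne0$ for $j=i$ and for every $j$ that beats $i$. There are no other edges. Choose row vectors $b_1,\dots,b_m\in\mathbb K^{1\times n^2}$ independently and uniformly. For $X\in\mathbb K^{n^2\times n}$ put

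$$\lambda_i(X)=(i,\ b_iX,\ Xa_i),$$

and let $F$ consist of the vectors $(\lambda_i(X))_{i\in[m]}$.

Suppose that $j$ beats $i$. If $\lambda_j(X)=\lambda_j(X')$, then $b_i(X-X')a_j=0$, so $\lambda_i(X)\not\sim\lambda_i(X')$. Thus the cases $B=\emptyset$ and $B=\{i\}$ in the definition of GG-shattering of $\{i,j\}$ cannot both occur. The GG-dimension is therefore at most 1.

To make $F$ a clique, fix $\Delta\ne0$ and let $S=\{j:\Delta a_j=0\}$, so that $|S|<n$. Say that $i$ *separates* $\Delta$ if $b_i\Delta a_j\ne0$ for $j=i$ and all $j$ beating $i$. When $i\in U(S)$, none of these $j$ lies in $S$. Such an $i$ fails to separate $\Delta$ with probability at most $m/q\le q^{-1/2}$. By independence and (2.2), no index separates $\Delta$ with probability at most $q^{-2n^2(n-|S|)}$.

At most $q^{n^2(n-|S|)}$ matrices give the same set $S$. So the probability that some nonzero matrix is not separated is less than $m^nq^{-n^2}<1$. For a suitable choice of the $b_i$, then, $F$ is a clique of size $q^{n^3}$. By (2.3),

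$$q^{n^3}\ge(q^r)^{n-1}\ge N^{n-2}\ge N^{L-2\log L-6}. \qquad\square$$

We now turn to the upper bounds. As in [ABCH97] and [CH98], the first proof counts the boxes contained in subfamilies. We weight the boxes, and we split on all the labels of a coordinate at once.

**Lemma 2.4:** *Let $1\le d\le m$, $Q=N+1$ and $\Phi=\Phi(d,m,N)$. Then*

$$\log GN_{\max}(d,m,N)\le d\log Q+2\sqrt{m\log Q\,\log\Phi}.$$

Proof: Let $F$ be a clique of GN-dimension at most $d$. Fix a real $W>1$, and let $\tau=\log Q/\log W$. For nonempty $H\subseteq F$, define

$$\Psi(H)=\sum_\beta W^{|\beta|}.$$

The sum is over the boxes contained in $H$, including the box on the empty set, and $|\beta|$ is the number of coordinates of $\beta$. Call $i$ *active* for $H$ if $H$ contains a box on $\{i\}$, and let $\ell(H)$ be the number of active coordinates. We prove by induction on $\ell=\ell(H)$ that

$$|H|\le W^{\ell}\,\Psi(H)^\tau. \tag{2.4}$$

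If $\ell=0$, then $|H|=1$ because $H$ is a clique. Otherwise choose an active coordinate $i$. Put $H_u=\{f\in H:f_i=u\}$ and $p_u=|H_u|/|H|$, considering only labels with $p_u>0$.

Suppose first that some independent set $A$ of $G$ has $\sum_{u\in A}p_u\ge1/W$. Let $H'=\bigcup_{u\in A}H_u$. Then $|H|\le W|H'|$, $\ell(H')\le\ell-1$ and $\Psi(H')\le\Psi(H)$. The induction hypothesis gives (2.4).

Suppose instead that every independent set has total weight less than $1/W$. We claim that

$$\sum_up_u\Psi(H_u)\le\Psi(H)/W. \tag{2.5}$$

A box $\beta$ contained in some $H_u$ does not involve coordinate $i$. Let $A_\beta$ be the set of $u$ for which $H_u$ contains $\beta$. The contribution of $\beta$ to the left side is $W^{|\beta|}\sum_{u\in A_\beta}p_u$.

If $A_\beta$ is independent, this is at most $W^{|\beta|}/W$, and we charge it to $\beta$. Otherwise $A_\beta$ contains an edge $\{u,v\}$, and $H$ contains the box $\beta^+$ obtained by adding this edge at coordinate $i$. The contribution is then at most $W^{|\beta^+|}/W$, and we charge it to $\beta^+$. No box is charged twice, which proves (2.5).

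Each $H_u$ has fewer active coordinates than $H$, so $p_u|H|\le W^\ell\Psi(H_u)^\tau$ by induction. Combining this with (2.5) and convexity, we obtain

$$\frac{\Psi(H)}W\ \ge\ \left(\frac{|H|}{W^\ell}\right)^{1/\tau}\sum_up_u^{1+1/\tau}\ \ge\ \left(\frac{|H|}{W^\ell}\right)^{1/\tau}Q^{-1/\tau}.$$

Since $Q^{1/\tau}=W$, this is (2.4).

Finally, $\Psi(F)\le W^d\Phi$, so $|F|\le W^mQ^d\Phi^\tau$. The lemma follows on taking $\log W=\sqrt{\log Q\log\Phi/m}$. □

The next proof starts from the way Haussler and Long use the order on the labels in their bound for the GC-dimension.

**Lemma 2.5:** *For $1\le d\le m$,*

$$GGC_{\max}(d,m,N)\le(d+1)^{\binom m{d+1}}(N+1)^{2d\log(2m/d)}.$$

*When $d=1$, the exponent of $N+1$ may be replaced by $\log(m+1)$.*

Proof: Let $F$ be a clique of GGC-dimension at most $d$, and fix a set $I=\{i_1,\dots,i_{d+1}\}$ of $d+1$ coordinates. Put $P_0=F|_I$. Let $P_r$ consist of those $y\in P_{r-1}$ for which some $y'\in P_{r-1}$ agrees with $y$ outside $i_r$ and has $y'_{i_r}<y_{i_r}$ and $y'_{i_r}\sim y_{i_r}$.

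If $y\in P_r$, then for every $B\subseteq\{i_1,\dots,i_r\}$ some member of $P_0$ equals $y$ outside $B$ and takes a smaller neighbor of $y_i$ at each $i\in B$. This follows by induction on $r$: apply the hypothesis to $y$ and $B$ if $i_r\notin B$, and to $y'$ and $B\setminus\{i_r\}$ otherwise. Since $I$ is not GGC-shattered, $P_{d+1}$ is empty.

For $f\in F$, define $h_f(I)=i_r$, where $f|_I\in P_{r-1}\setminus P_r$. Then

$$h_f(I)=h_g(I)=i\ \text{ and }\ f|_{I\setminus\{i\}}=g|_{I\setminus\{i\}}\quad\Longrightarrow\quad f_i\not\sim g_i, \tag{2.6}$$

since otherwise the restriction with the larger label at $i=i_r$ would belong to $P_r$.

Partition $F$ according to the whole function $h_f$ on $(d+1)$-sets. There are at most $(d+1)^{\binom m{d+1}}$ parts. Consider one part, with common function $h$. Say that $S$ *controls* $i$ if $i\in S$, or if $h(T\cup\{i\})=i$ for some $d$-set $T\subseteq S\setminus\{i\}$.

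Suppose that $S$ controls every coordinate. By (2.6), two members of the part that agree on $S$ are nowhere adjacent, and so are equal. The part then has at most $(N+1)^{|S|}$ members. It remains to find a small $S$.

We show by induction that any $A\subseteq[m]$ with $|A|\ge d$ is controlled by a set of size at most $2d\log(2|A|/d)$. If $|A|\le2d$, use $A$ itself. Otherwise choose a uniformly random $2d$-set $D\subseteq A$ and a uniformly random $i\in D$.

At most $d$ elements $j\in D$ fail to be controlled by $D\setminus\{j\}$, because $h$ would select one of any $d+1$ such elements. So $D\setminus\{i\}$ controls $i$ with probability at least $1/2$. By averaging, some set of size $2d-1$ leaves at most $|A|/2$ elements of $A$ uncontrolled. These lie in a set of size $\lfloor|A|/2\rfloor\ge d$, to which we apply the induction hypothesis. The total size is at most

$$2d+2d\log(|A|/d)=2d\log(2|A|/d).$$

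When $d=1$, some element of any nonempty $A$ controls itself and at least half of the others. Choosing it reduces $|A|+1$ by a factor of at least 2, so at most $\log(m+1)$ choices are needed. □

To pass from dimension 1 to dimension $d$, we take products. Suppose that $F\subseteq V^{m_0}$ is a clique of dimension at most 1 in any of our three senses, and that $dm_0\le m$. Then

$$F^d\times\{0\}^{m-dm_0} \tag{2.7}$$

is a clique of size $|F|^d$. Its dimension is at most $d$, because a shattered set contains no constant coordinate and at most one coordinate from each copy of $F$. Taking $G$ complete, $m_0=1$ and $F=V$ shows that all three maxima are at least $N^d$.

Proof (of Theorem 1.2): Put $k=m/d$. If $k<20$, the lower bound follows from $GN_{\max}\ge N^d$. Otherwise let $n=\lfloor\sqrt{k/5}\rfloor$. Then $n\ge2$, $5n^2d\le m$ and $n\ge\frac23\sqrt{k/5}$.

Let $s$ be the largest power of 2 with $s^{9n^2}\le N$. Since

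$$N\ge(2k)^{4k}\ge(10n^2)^{20n^2}\ge(64n^4)^{9n^2},$$

we have $s\ge32n^4\ge2^9$. Consequently $N<(2s)^{9n^2}\le s^{10n^2}$. Apply Lemma 2.1, pad the graph with isolated vertices, and form the product (2.7). This gives

$$GN_{\max}(d,m,N)\ge s^{dn^3}\ge N^{dn/10}\ge N^{\sqrt{dm}/34}.$$

For the upper bound, the hypothesis on $N$ implies $N\ge16$ and $2k\le N^{1/4}$. Hence $Q=N+1\le N^{9/8}$. Using $\sum_{i\le d}\binom mi\le(ek)^d$, we get $\Phi\le(2kQ^2)^d\le N^{5d/2}$. By Lemma 2.4,

$$\frac{\log GN_{\max}(d,m,N)}{\log N}\le\frac{9d}8+2\sqrt{\frac{45\,dm}{16}}\le5\sqrt{dm}. \qquad\square$$

Proof (of Theorem 1.4): The upper bounds are Lemma 2.5. For the lower bound, apply Lemma 2.3 with $\lfloor m/d\rfloor$ coordinates and form the product (2.7), or use $GG_{\max}\ge N^d$ if that is larger. □

## 3. An application

Haussler and Long bounded covering numbers of real valued classes by rounding the values and counting the resulting vectors. Cesa-Bianchi and Haussler [CH98] used the graph form of the lemma to bound packing numbers of classes with values in a metric space. We now show that the exponent in Theorem 1.2 is the best possible one for such packing bounds.

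Let $(Y,\rho)$ be a metric space and $F\subseteq Y^m$. Let $\mathcal M(\delta,F)$ be the largest size of a subset of $F$ in which distinct members $f,g$ satisfy $\max_i\rho(f_i,g_i)>\delta$.

Say that $F$ *$(\epsilon,\eta)$-shatters* $I$ if there are points $u_i,v_i\in Y$ with $\rho(u_i,v_i)>\epsilon$, for $i\in I$, with the following property. For every $y\in\prod_{i\in I}\{u_i,v_i\}$, some $f\in F$ has $\rho(f_i,y_i)\le\eta$ for all $i\in I$. The $(\epsilon,\eta)$-dimension is the largest size of such a set.

**Theorem 3.1:** *Let $1\le d\le m$, $N\ge(2m/d)^{4m/d}$ and $0<\eta<\epsilon/2$. If $Y$ has an $\eta$-cover with at most $N+1$ points and $F\subseteq Y^m$ has $(\epsilon,\eta)$-dimension at most $d$, then*

$$\mathcal M(\epsilon+2\eta,F)\le N^{5\sqrt{dm}}.$$

*There are $Y$ and $F$ satisfying these hypotheses for which*

$$\mathcal M(\epsilon+2\eta,F)\ge N^{\sqrt{dm}/34}.$$

Proof: Join two points of the cover when their distance exceeds $\epsilon$. Take a subset of $F$ whose pairwise distances exceed $\epsilon+2\eta$, and round every entry to a point of the cover within distance $\eta$. By the triangle inequality, the rounded vectors are distinct and form a clique. Any box that they contain witnesses $(\epsilon,\eta)$-shattering by $F$. The upper bound now follows from Theorem 1.2.

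For the lower bound, take a graph and clique $F$ attaining $GN_{\max}(d,m,N)$. Put $Y=V$, with distance $2\epsilon$ between adjacent vertices and $\epsilon$ between other distinct vertices. This is a metric, and $Y$ covers itself. Points within distance $\eta$ are equal, so the $(\epsilon,\eta)$-dimension of $F$ is its GN-dimension. Distinct members of $F$ are at distance $2\epsilon>\epsilon+2\eta$, and Theorem 1.2 applies again. □

The situation is different when $Y$ is an interval covered by a grid of $N+1$ points with spacing $2\eta$. The grid splits into $r=\lfloor\epsilon/(2\eta)\rfloor+1$ residue classes, each inducing a complete graph. Partition the rounded vectors by their residues and apply Theorem 1.1 to each part. This gives $\mathcal M(\epsilon+2\eta,F)\le r^m\Phi(d,m,N)$. For fixed $m$ and $\epsilon/\eta$, the exponent of $N$ is therefore at most $2d$ for intervals, while it is of order $\sqrt{dm}$ for the worst metric spaces.

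## 4. Conclusion

Over large graphs, a clique of GN-dimension at most $d$ can have $N^{\Omega(\sqrt{dm})}$ elements, and this exponent is optimal up to a constant factor. For the GG- and GGC-dimensions, with $m\ge2d$ fixed and $N\to\infty$, the optimal exponent has order $d\log(2m/d)$. Thus none of these three dimensions gives a bound polynomial in $m$ and $N$ for general graphs, even when it equals one.

We have not tried to optimize the constants in Theorem 1.2. Some lower bound on $N$ is needed there, since for fixed $d$ and $N$ the bound of [CH98] is quasipolynomial in $m$. We do not know the smallest $N$ at which the exponent reaches order $\sqrt{dm}$. The graphs in our constructions were designed for the purpose, and it would also be interesting to characterize the families of graphs for which the exponent remains $O(d)$.
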